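\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\w}{\mathbf w}
\newcommand{\vv}{\mathbf v}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\HH}{\mathbf H}
\newcommand{\W}{\mathbf W}
\newcommand{\Q}{\mathbf Q}
\newcommand{\X}{\mathbf X}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Sharp Convergence Guarantees for\\ Multivariate Fields of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the restarted heavy-ball method that Ducotterd and Unser designed for multivariate fields of experts. Their main theorem asserts that bounded iterates converge with finite length. We determine exactly which nondecreasing momentum schedules give convergence on every instance of the model: the partial products of the momentum parameters must be summable. This guarantee needs neither boundedness nor coercivity, covers every stepsize below $2/L$, and comes with a rate. The original schedule does not meet the condition. For it, we prove linear convergence for injective operators and generic data, and for bounded sequences when the stepsize is small. Some restriction is unavoidable. For every admissible normalized stepsize, we construct a coercive instance whose iterates are bounded and accumulate on a whole segment. The earlier theorem is therefore false as stated. Capping the momentum at any value below one repairs it and yields unconditional linear convergence.
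\end{abstract}

\section{Introduction}

Variational methods estimate an image $\x\in\R^n$ from noisy data $\y\approx\HH\x$, with $\HH\in\R^{m\times n}$, through the minimization of
\begin{equation}\label{eq:obj}
f(\x)=\tfrac12\|\HH\x-\y\|^2+\lambda R(\x).
\end{equation}
When the regularizer $R$ is learned and nonconvex, the reconstruction is in effect defined as the limit of an algorithm. It is then important to know whether this limit exists and how fast it is approached.

The multivariate fields of experts (MFoE) of Ducotterd and Unser \cite{mfoe} build $R$ from Moreau envelopes of the $\ell_\infty$-norm. Their solver is a heavy-ball method whose momentum grows toward one until a descent test fails. According to \cite[Theorem~2]{mfoe}, bounded iterates have finite length and converge to a stationary point for every stepsize $\alpha\in(0,2/L)$, where $L=\|\HH\|^2+\lambda$. No rate is given, and boundedness is not automatic since $f$ need not be coercive.

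In this paper, we correct this statement and strengthen its conclusion. We make three contributions.
\begin{itemize}
\item \textbf{Exact Criterion:} We characterize the momentum schedules under which the iterates converge on all MFoE problems, with no boundedness assumption, and we give the rate (Theorem~\ref{thm:schedule}).
\item \textbf{Linear Rate for the Original Solver:} We prove linear convergence of the unmodified algorithm under conditions on the data or on the stepsize (Theorem~\ref{thm:original}).
\item \textbf{Bounded Divergence:} We show that \cite[Theorem~2]{mfoe} fails within the MFoE model for every value of $\alpha L\in(0,2)$ (Theorem~\ref{thm:counter}).
\end{itemize}

\section{Related Work}

The heavy-ball method goes back to \cite{polyak}. For nonconvex objectives, the convergence of bounded iterates is usually derived from the Kurdyka--\L ojasiewicz (KL) inequality \cite{abs}, applied to a Lyapunov function that contains a kinetic term \cite{ipiano,josz}. This is the route of \cite{mfoe}. It requires a momentum that stays uniformly below one. A different restarted scheme is analyzed under the KL property in \cite{zhou}.

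Linear rates for polyhedral problems rest on the error bounds of Hoffman \cite{hoffman} and Robinson \cite{robinson} and on the framework of Luo and Tseng \cite{luotseng}; see \cite{lipong} for the link with KL exponents. The closest linear-convergence result for inertial iterates is \cite{wen}, where the extrapolation coefficients are kept below a threshold. Sums of products of momentum parameters appear in the convex analysis of Attouch and Cabot \cite{cabot}.

Adaptive restart was popularized by \cite{odonoghue}. The idea of obtaining a linear rate from a bound on the time between restarts is found in \cite{su} and, for frictionless dynamics, in \cite{scagliotti}. Both bounds concern strongly convex functions in continuous time. Ours concerns a discrete method on a nonconvex function whose stationary points need not be isolated. It is shown in \cite{bao} that the gradient restart of Nesterov's method may never be triggered.

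Finally, the heavy-ball method without a safeguard can cycle \cite{lessard,goujaud}. We borrow from \cite{goujaud} the use of a rotationally symmetric piecewise-quadratic function, and from counterexamples such as \cite{dai} the strategy of prescribing the iterates before the objective. Our setting differs in that the objective must decrease at every step, so that the gradient necessarily vanishes in the limit.

\section{Description of the Model}

\subsection{Notations and Definitions}

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $t_+=\max(t,0)$. A sequence converges \emph{linearly} if its distance to the limit is $O(q^k)$ for some $q<1$. The Moreau envelope of the $\ell_\infty$-norm on $\R^d$ is
\begin{equation}
\rho_\mu(\z)=\min_{\w\in\R^d}\Big(\|\w\|_\infty+\tfrac1{2\mu}\|\w-\z\|^2\Big).
\end{equation}
Its gradient at $\z$ is the projection of $\z/\mu$ onto the unit $\ell_1$-ball, which is a piecewise-affine function of $\z$.

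\subsection{General Setting}

An \emph{MFoE objective} is a function \eqref{eq:obj} with $\lambda>0$ and
\begin{align}
R(\x)&=\sum_{i=1}^K\langle\mathbf 1_n,\psi_i(\W_i\x)\rangle,\\
\psi_i(\z)&=\mu_i\rho_{\mu_i}(\z)-\mu_i\rho_{\tau_i\mu_i}(\Q_i\z).
\end{align}
Here, $\W_i$ is a $d$-channel convolution with zero-mean filters, $\psi_i$ acts pixelwise, $\|\Q_i\|_\infty\le1$, and $\tau_i>\|\Q_i\|^2$. The stacked matrix $\W$ has norm one. By \cite[Theorem~1]{mfoe}, each $\psi_i$ is nonnegative and has a nonexpansive gradient. Hence, $f\ge0$ and $\nabla f$ is $L$-Lipschitz. In examples, we may postpone the normalization of $\W$, because $f$ is invariant under
\begin{equation}\label{eq:scale}
(\W,\mu_i,\lambda)\mapsto(\W/t,\mu_i/t,\lambda t^2),\qquad t>0.
\end{equation}

There are $M\ge1$ hyperplanes, independent of $\y$, that cut $\R^n$ into closed cells on each of which $f$ is quadratic. Let $\mathcal S$ be the set of stationary points. As we recall in Appendix~\ref{app:values}, there is a constant $\kappa\ge2/L$, independent of $\y$, such that
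\begin{equation}\label{eq:eb}
\operatorname{dist}(\x,\mathcal S)\le\kappa\|\nabla f(\x)\|
\end{equation}
whenever $\|\nabla f(\x)\|$ is small enough.

\subsection{Optimization}

A \emph{schedule} is a nondecreasing sequence $(b_j)_{j\ge1}$ in $(0,1)$. We set
\begin{equation}
\pi_j=b_1b_2\cdots b_j,\qquad c=\alpha\big(1-\tfrac{L\alpha}2\big).
\end{equation}
The solver of \cite{mfoe} is Algorithm~\ref{alg} with the \emph{original schedule} $b_j=1-2^{-j}$, for which $\pi_\infty=\lim_j\pi_j>0$. We start from rest and omit the stopping rule, since all statements concern the infinite sequence.

\begin{algorithm}[t]
\caption{Restarted Heavy-Ball with Schedule $(b_j)$}\label{alg}
\begin{algorithmic}[1]
\State Set $\x_{-1}=\x_0$ and $j=1$
\For{$k=0,1,\dots$}
\State $\beta_k=b_j$, then $j\gets j+1$
\State $\x_{k+1}=\x_k-\alpha\nabla f(\x_k)+\beta_k(\x_k-\x_{k-1})$
\If{$f(\x_{k+1})>f(\x_k)-c\|\nabla f(\x_k)\|^2$}
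\State $\x_{k+1}=\x_k-\alpha\nabla f(\x_k)$ and $j\gets1$ \Comment{restart}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

\subsection{General Schedules}

Our starting point is an application of the classic error-bound argument \cite{robinson,luotseng}.

\begin{theorem}\label{thm:values}
\textit{Let $f$ be an MFoE objective, $\alpha\in(0,2/L)$, and $q=(1-2c/(L\kappa^2))^{1/2}$. For every schedule and every $\x_0$, the values $f(\x_k)$ decrease to a stationary value $f_*$, with $f(\x_k)-f_*=O(q^{2k})$ and}
\begin{equation}
\|\nabla f(\x_k)\|+\operatorname{dist}(\x_k,\mathcal S)=O(q^k).
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:values}. This result does not imply that the iterates converge, because momentum can carry them along $\mathcal S$. The next theorem tells exactly when this is prevented.

\begin{theorem}\label{thm:schedule}
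\textit{Fix a schedule and a value of $\alpha L\in(0,2)$. The iterates converge for every MFoE objective and every $\x_0$ if and only if}
\begin{equation}\label{eq:sum}
\sum_{j\ge1}b_1b_2\cdots b_j<\infty.
\end{equation}
\textit{In that case, they have finite length, their limit $\x^*$ is stationary, and}
\begin{equation}
\|\x_k-\x^*\|=\begin{cases}O(\tilde q^{\,k}),&\sup_jb_j<1,\\ O\big(\sum_{j\ge k}\pi_j\big),&\sup_jb_j=1,\end{cases}
\end{equation}
\textit{for any $\tilde q>\max(q,\sup_jb_j)$. The second rate is attained.}
\end{theorem}

The proof is given in Appendix~\ref{app:schedule}. In particular, the update $\beta_{k+1}=\min(\bar\beta,(\beta_k+1)/2)$, with any $\bar\beta\in[1/2,1)$, gives linear convergence for all $\HH$, $\y$, and $\x_0$, without a barrier term. The schedule $b_j=j/(j+a)$ satisfies \eqref{eq:sum} exactly when $a>1$, and its worst-case rate is then $k^{1-a}$.

\subsection{The Original Schedule}

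The original schedule violates \eqref{eq:sum}. It nevertheless admits a linear rate in three situations.

\begin{theorem}\label{thm:original}
\textit{Let $f$ be an MFoE objective, $b_j=1-2^{-j}$, and $\alpha\in(0,2/L)$. Assume one of the following:}
\begin{enumerate}
\item[(a)] \textit{$\HH$ is injective and $\y$ lies outside a finite union of hyperplanes determined by $(\HH,\lambda,R)$;}
\item[(b)] \textit{$f$ is convex and $\alpha L\le1$;}
\item[(c)] \textit{$\alpha L<(4L\kappa M)^{-2}$.}
\end{enumerate}
\textit{Then, for every $\x_0$, either the iterates converge linearly to a stationary point, or they eventually lie in $\mathcal S$ and go to infinity along a half-line. The latter is impossible if $\HH$ is injective or if $\|\Q_i\|_\infty<1$ for all $i$.}
\end{theorem}

The proof is given in Appendix~\ref{app:original}. Case (a) holds almost surely in Gaussian denoising, including with the stepsize $1.99/L$ of \cite{mfoe}. Case (c) allows any operator and any data. Our last result shows that its threshold cannot be replaced by a universal constant, and that the exceptional data in (a) cannot be ignored.

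\begin{theorem}\label{thm:counter}
\textit{Let $b_j=1-2^{-j}$. For every value of $\alpha L\in(0,2)$, there exist an MFoE objective with $n=5$, $d=1$, and $\HH$ invertible, and a point $\x_0$, such that the iterates are bounded and their cluster points form a nondegenerate segment.}
\end{theorem}

This contradicts \cite[Theorem~2]{mfoe}. The argument given there needs a single $\delta>0$ such that $\beta_k^2<1-\delta\alpha/(1-L\alpha/2)$ at all accepted steps. No such $\delta$ exists when the times between restarts are unbounded.

The construction is given in Appendix~\ref{app:counter}. The iterates follow a shrinking helix around a segment of stationary points, and the shrinking pays for the descent test. A restart occurs at each end of the segment and sends the iterates back on a much thinner and slower helix.

\section{Conclusion}

We have identified the schedules that make the MFoE solver unconditionally convergent. The original schedule converges linearly under the conditions of Theorem~\ref{thm:original}, unless it escapes along stationary points, but boundedness alone does not guarantee its convergence. A cap on the momentum removes the difficulty.

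Our rates are asymptotic and do not quantify acceleration, and the threshold in Theorem~\ref{thm:original}(c) is very conservative. The counterexample relies on specially chosen parameters and on a specially chosen initialization. It says nothing against the experiments of \cite{mfoe}. We do not know whether bounded divergence can occur for a set of initializations of positive measure.

\begin{thebibliography}{99}
\bibitem{mfoe} S. Ducotterd and M. Unser, ``Multivariate fields of experts for convergent image reconstruction,'' arXiv:2508.06490.
\bibitem{polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, 1964.
\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol.~137, 2013.
\bibitem{ipiano} P. Ochs, Y. Chen, T. Brox, and T. Pock, ``iPiano: Inertial proximal algorithm for nonconvex optimization,'' \emph{SIAM J. Imaging Sci.}, vol.~7, 2014.
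\bibitem{josz} C. Josz, L. Lai, and X. Li, ``Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients,'' arXiv:2307.03331.
\bibitem{zhou} Y. Zhou, Z. Wang, K. Ji, Y. Liang, and V. Tarokh, ``Proximal gradient algorithm with momentum and flexible parameter restart for nonconvex optimization,'' arXiv:2002.11582.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
\bibitem{robinson} S. M. Robinson, ``Some continuity properties of polyhedral multifunctions,'' \emph{Math. Program. Study}, vol.~14, 1981.
\bibitem{luotseng} Z.-Q. Luo and P. Tseng, ``Error bounds and convergence analysis of feasible descent methods: A general approach,'' \emph{Ann. Oper. Res.}, vol.~46, 1993.
\bibitem{lipong} G. Li and T. K. Pong, ``Calculus of the exponent of Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of first-order methods,'' \emph{Found. Comput. Math.}, vol.~18, 2018.
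\bibitem{wen} B. Wen, X. Chen, and T. K. Pong, ``Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{cabot} H. Attouch and A. Cabot, ``Convergence rates of inertial forward-backward algorithms,'' \emph{SIAM J. Optim.}, vol.~28, 2018.
\bibitem{odonoghue} B. O'Donoghue and E. Cand\`es, ``Adaptive restart for accelerated gradient schemes,'' \emph{Found. Comput. Math.}, vol.~15, 2015.
\bibitem{su} W. Su, S. Boyd, and E. Cand\`es, ``A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{scagliotti} A. Scagliotti and P. Colli Franzone, ``A piecewise conservative method for unconstrained convex optimization,'' arXiv:2009.11233.
\bibitem{bao} C. Bao, L. Chen, J. Li, and D. Sun, ``On the nonoccurrence of gradient restart in Nesterov accelerated gradient method,'' arXiv:2610.26546.
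\bibitem{lessard} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, 2016.
\bibitem{goujaud} B. Goujaud, A. Taylor, and A. Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' \emph{Math. Program.}, 2025.
\bibitem{dai} Y.-H. Dai, ``Convergence properties of the BFGS algorithm,'' \emph{SIAM J. Optim.}, vol.~13, 2002.
\end{thebibliography}

\appendix

\subsection{Proof of Theorem 1}\label{app:values}

We write $\g_k=\nabla f(\x_k)$, $\vv_k=\x_k-\x_{k-1}$, and $\nu=2/(L\kappa^2)$.

Hoffman's theorem \cite{hoffman} states that the distance from $\x$ to a nonempty polyhedron $\{\z:\mathbf A\z\le\mathbf b\}$ is at most a constant times $\|(\mathbf A\x-\mathbf b)_+\|$, where the constant depends only on $\mathbf A$. On a cell that meets $\mathcal S$, this gives \eqref{eq:eb} with a constant independent of $\y$. The image under $\nabla f$ of any other cell is a closed polyhedron that avoids the origin, so that $\|\nabla f\|$ is bounded away from zero there. This proves \eqref{eq:eb}.

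The stationary points in a cell form a convex set on which $f$ is constant. Thus, there are finitely many stationary values. If $\|\nabla f(\x)\|$ is small and $\bar\x\in\mathcal S$ is nearest to $\x$, then
\begin{equation}\label{eq:val}
|f(\x)-f(\bar\x)|\le\tfrac L2\|\x-\bar\x\|^2\le\nu^{-1}\|\nabla f(\x)\|^2.
\end{equation}
By the descent lemma, the fallback step also passes the test. Since $f\ge0$, it follows that $f(\x_k)$ decreases to some $f_*$ and that $\g_k\to\mathbf0$. Then, $f(\bar\x_k)\to f_*$, so that $f(\bar\x_k)=f_*$ eventually. With $r_k=f(\x_k)-f_*$, we obtain for large $k$ that
\begin{equation}\label{eq:pl}
\nu r_k\le\|\g_k\|^2\le(r_k-r_{k+1})/c.
\end{equation}
Therefore, $r_{k+1}\le q^2r_k$ and $\|\g_k\|^2\le r_k/c$. Together with \eqref{eq:eb}, this proves the claims. $\square$

\subsection{Proof of Theorem 2}\label{app:schedule}

\noindent\textbf{Sufficiency.} Since the schedule is nondecreasing, every step satisfies
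\begin{equation}
\|\vv_{k+1}\|\le b_{k+1}\|\vv_k\|+\alpha\|\g_k\|.
\end{equation}
If $\sup_jb_j<1$, Theorem~\ref{thm:values} gives $\|\vv_k\|=O(\tilde q^{\,k})$. Otherwise, $\pi_l^{1/l}\to1$ and
\begin{equation}
\frac{\|\vv_k\|}{\pi_k}\le\alpha\sum_{l\ge0}\frac{\|\g_l\|}{\pi_{l+1}}<\infty.
\end{equation}
Summation gives the finite length and the rates. The limit is stationary because $\g_k\to\mathbf 0$.

\medskip\noindent\textbf{Necessity and Sharpness.} We take $n=d=2$, $K=1$, the periodic filters $(1,-1)$ and $\frac12(1,-1)$, $\lambda=\mu=1$, $\Q=\operatorname{diag}(1,0)$, $\tau=3/2$, $\HH=(1\ \ 1)$, and $\y=0$, and we normalize by \eqref{eq:scale}. The line $\x=(t/2,-t/2)$ is invariant under the algorithm, and $f=2\psi(t,t/2)$ on it.

The projection of $(t,t/2)$ onto the $\ell_1$-ball is $(\frac12+\frac t4,\frac12-\frac t4)$ for $t\in[\frac32,2]$, and $(1,0)$ for $t\ge2$. Hence,
\begin{equation}
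\tfrac{\mathrm d}{\mathrm dt}\psi(t,t/2)=-\tfrac18(2-t)_+,\qquad t\ge\tfrac32.
\end{equation}
We start at $t_0=7/4$. By induction, each candidate lies at or to the right of the gradient step, and is thus accepted. It follows that
\begin{equation}
t_{k+1}-t_k\ge(t_1-t_0)\pi_{k+1}/\pi_1>0.
\end{equation}
The sequence diverges if \eqref{eq:sum} fails. Otherwise, its error is at least $(t_1-t_0)\sum_{j\ge k}\pi_j$ for $k\ge1$. $\square$

\subsection{Proof of Theorem 3}\label{app:original}

If $\HH$ is injective, then $f$ is coercive and the iterates are bounded. If all $\|\Q_i\|_\infty<1$, the inequality
\[
\psi_i(\z)\ge\mu_i\big((1-\|\Q_i\|_\infty)\|\z\|_\infty-\mu_i/2\big)
\]
shows that $\HH\x_k$ and $\W\x_k$ are bounded. So is $\x_k$, because $\x_k-\x_0$ is orthogonal to $\ker\HH\cap\ker\W$. This proves the last assertion.

\medskip\noindent\textbf{Case (a).} On a cell, $\nabla f(\x)=\mathbf A\x+\mathbf b-\HH^T\y$, where $\mathbf b$ and the symmetric matrix $\mathbf A$ do not depend on $\y$. If $\mathbf A$ is singular, we fix $\mathbf u\ne\mathbf0$ in its kernel. The cell can then meet $\mathcal S$ only if $\langle\HH\mathbf u,\y\rangle=\langle\mathbf u,\mathbf b\rangle$, which defines a hyperplane. For $\y$ outside these hyperplanes, $\mathcal S$ is finite.

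After a restart at time $k'$, all increments are bounded by $\alpha\sum_{l\ge k'}\|\g_l\|$. Hence, $\vv_k\to\mathbf0$ if there are infinitely many restarts. Otherwise, $\vv_{k+1}-\vv_k=-(1-\beta_k)\vv_k-\alpha\g_k$ for large $k$, which is summable. Then, $\vv_k$ converges, and its limit is zero by boundedness. In both cases, the nearest point of $\mathcal S$ is eventually constant, and Theorem~\ref{thm:values} applies.

\medskip\noindent\textbf{Reduction of (b) and (c).} In these cases, $\alpha L\le1$ and $c\ge\alpha/2$. If some $r_k$ vanishes, then all subsequent gradients vanish. Since $\pi_\infty>0$, the sequence is eventually constant or escapes along a half-line.

We now assume that $r_k>0$ for all $k$. If the times between restarts are bounded, then $\|\vv_k\|=O(q^k)$ and we are done. We suppose that they are not and derive a contradiction.

\medskip\noindent\textbf{A Limit Trajectory.} For each large integer $N$, we choose an interval $J$ of $N^2$ accepted steps on which \eqref{eq:pl} holds and $\beta_k\ge1-2^{-N}$. Let $\bl_k$ solve $\bl_{k+1}-\bl_k=\beta_k(\bl_k-\bl_{k-1})$ and agree with $\x_k$ at the last two indices of $J$. The product of the $\beta_k$ over $J$ exceeds $1/2$. A backward summation thus gives
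\begin{equation}\label{eq:free}
\|\x_k-\bl_k\|\le2\alpha\sum_{l>k}(l-k)\|\g_l\|\le C\sqrt{r_k},
\end{equation}
with $C$ independent of $N$.

Let $\mathcal A$ be the finite family of affine functions that consists of the equations of the $M$ hyperplanes and of the coordinates of the affine pieces of $\nabla f$. Let $\phi\in\mathcal A$ be such that $\phi(\bl_k)$ is not identically zero on $J$. Its increments have a common sign and differ by a factor of at most two. At distance $N$ or more from an index that minimizes $|\phi(\bl_k)|$, the value $|\phi(\bl_k)|$ is therefore at least $N/4$ times the largest increment. There, $|\phi(\bl_k)|/\sqrt{r_k}$ grows by a factor of at least $(1-4/N)/q\ge q^{-1/2}$ per step, so that it lies in $[1/N,N]$ for only $O(\log N)$ indices.

We discard these indices, those within $N$ of the chosen minimizers, and those within $N$ of the ends of $J$. This removes $O(N)$ indices, and we pick $k=k(N)$ among the others. Along a subsequence, for all $\phi\in\mathcal A$ and fixed $j\ge0$, the ratio $\phi(\bl_{k+j})/\sqrt{r_k}$ has a limit in $\{0,\pm\infty\}$ that does not depend on $j$.

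By \eqref{eq:free}, $\nabla f(\bl_{k+j})=O(\sqrt{r_k})$, and this gradient is consequently $o(\sqrt{r_k})$. Since $f(\bl_{k+j})\to f_*$, \eqref{eq:val} gives $f(\bl_{k+j})-f_*=o(r_k)$. Along a further subsequence, the functions
\begin{equation}
\e\mapsto\big(f(\bl_{k+j}+\sqrt{r_k}\,\e)-f_*\big)/r_k
\end{equation}
converge in $C^1$ on compact sets. Their limits vanish to first order at the origin. They also have the same Hessian almost everywhere, because each hyperplane either passes through the origin in the limit or recedes to infinity on a side that is independent of $j$. They thus equal one function $h$. It has an $L$-Lipschitz gradient, is convex if $f$ is, and is quadratic on the cells of at most $M$ hyperplanes $\w_i^\perp$, with $\|\w_i\|=1$.

By \eqref{eq:free}, we may assume that $(\x_{k+j}-\bl_{k+j})/\sqrt{r_k}\to\e_j$, with $\|\e_j\|\le Cq^j$. From now on, we set $h_j=h(\e_j)$, $\g_j=\nabla h(\e_j)$, $\vv_j=\e_j-\e_{j-1}$ for $j\ge1$, and $\vv_0=\vv_1+\alpha\g_0$. Then, $h_0=1$, $h_j\ge0$, and
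\begin{equation}\label{eq:limit}
\vv_{j+1}=\vv_j-\alpha\g_j,\qquad \nu h_j\le\|\g_j\|^2\le\tfrac2\alpha(h_j-h_{j+1}).
\end{equation}

\medskip\noindent\textbf{Case (b).} Convexity gives $\frac\alpha2\|\g_j\|^2\le-\langle\g_j,\vv_{j+1}\rangle$, which is equivalent to $\|\vv_j\|\le\|\vv_{j+1}\|$. Since $\e_j\to\mathbf0$, all the $\e_j$ vanish. This contradicts $h_0=1$.

\medskip\noindent\textbf{Case (c).} From \eqref{eq:limit}, we have $\alpha\|\g_j\|\le4(\sqrt{h_j}-\sqrt{h_{j+1}})/\sqrt\nu$. Hence,
\begin{equation}
\Theta:=\sum_{j\ge0}\|\vv_{j+1}-\vv_j\|\le4/\sqrt\nu.
\end{equation}
The discrete energy $E_j=\alpha h_j+\frac12\langle\vv_j,\vv_{j+1}\rangle$ tends to zero. By polarization and \eqref{eq:limit}, it satisfies
\begin{align}
E_j&\ge\tfrac\alpha2h_j+\tfrac14\|\vv_{j+1}\|^2,\label{eq:Elow}\\
E_j-E_{j-1}&=\alpha\big(h_j-h_{j-1}-\tfrac12\langle\g_j+\g_{j-1},\vv_j\rangle\big).\label{eq:Ediff}
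\end{align}
The bracket in \eqref{eq:Ediff} equals $\int_0^1(\frac12-t)\chi''(t)\,\mathrm dt$, where $\chi(t)=h(\e_{j-1}+t\vv_j)$. Its modulus is at most one eighth of the oscillation of $\chi''$. Since $\nabla h$ is continuous, the Hessian jumps across $\w_i^\perp$ by a multiple of $\w_i\w_i^T$ of norm at most $2L$. Thus,
\begin{equation}\label{eq:cross}
|E_j-E_{j-1}|\le\frac{\alpha L}4\sum_{i\,:\,[\e_{j-1},\e_j]\cap\w_i^\perp\ne\emptyset}\langle\w_i,\vv_j\rangle^2.
\end{equation}
This is immediate for segments in general position and extends to the others by approximation.

We fix $i$ and consider a maximal interval of indices on which $\langle\w_i,\vv_j\rangle$ has a constant strict sign. At most two of its segments meet $\w_i^\perp$. On the interval, $|\langle\w_i,\vv_j\rangle|$ is bounded by the sum of $\|\vv_{l+1}-\vv_l\|$ over the same interval. This remains true for an infinite interval, since $\vv_j\to\mathbf0$. The sum of $|\langle\w_i,\vv_j\rangle|$ over all segments that meet $\w_i^\perp$ is therefore at most $2\Theta$.

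With $V=\sup_{j\ge1}\|\vv_j\|$, \eqref{eq:cross} now gives $E_j\le\alpha LM\Theta V/2$ for all $j\ge0$. By \eqref{eq:Elow}, $V\le2\alpha LM\Theta$ and
\begin{equation}
\alpha/2\le E_0\le(\alpha LM\Theta)^2\le8\alpha^2L^3\kappa^2M^2.
\end{equation}
This contradicts (c). $\square$

\subsection{Proof of Theorem 4}\label{app:counter}

Auxiliary symbols are local to this appendix. We take $\alpha=1$ and prescribe $L\in(0,2)$, so that $c=1-L/2<1$. We also set $b_0=0$. After a restart at $\z_0$ and until the next one, the iterates for a function $F$ obey
\begin{equation}\label{eq:run}
\z_{j+1}=\z_j-\nabla F(\z_j)+b_j(\z_j-\z_{j-1}),\qquad j\ge0.
\end{equation}

A \emph{ridge spline} is a finite sum $\sum_lc_l(\langle\w_l,\z\rangle-t_l)_+^2$. Its \emph{cost} is $\sum_l|c_l|\|\w_l\|^2$. Twice the cost is a Lipschitz constant of its gradient. Steps 1--6 produce bounded divergence on a ridge spline of arbitrarily small cost. Step 7 turns this spline into an MFoE objective.

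We write $\z=(s,p)\in\R\times\mathbb C\simeq\R^3$ and use real inner products. For a large odd integer $N$, we set
\begin{gather*}
\omega=2\pi/N,\qquad\eta=\sqrt\omega,\qquad\varepsilon=\eta\omega,\\
a+\mathrm i\delta=2-2\cosh(-\varepsilon+\mathrm i\omega).
\end{gather*}
Thus, $a=\omega^2(1+O(\omega))$ and $\delta=2\sinh\varepsilon\sin\omega=O(\eta\omega^2)$. In Steps 1--3, all implied constants are independent of $\omega$. We fix $C^1$ quadratic splines $B_0,B_1,B_2$ that are supported in $[-\frac14,\frac14]$ and satisfy $B_l(t)=t^l$ near zero.

\medskip\noindent\textbf{Step 1: A Potential with a Shrinking Orbit.} For $\theta\in[\omega/2,\omega]$, let
\begin{align*}
w(x+\mathrm iy)&=x|x|\Big(\delta\theta B_1\big(\tfrac y{\theta x}\big)-\tfrac52\omega^2\theta^2B_2\big(\tfrac y{\theta x}\big)\Big),\\
h(p)&=\tfrac a2|p|^2+\sum_{l=0}^{N-1}w(\mathrm e^{-\mathrm il\omega}p),
\end{align*}
with $w=0$ for $x=0$. If $B=\sum_lc_l(\cdot-t_l)_+^2$ has compact support, then
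\[
\theta^2x|x|B\big(y/(\theta x)\big)=\sum_lc_l(y-\theta t_lx)_+^2.
\]
Hence, $h$ is a 2-homogeneous ridge spline of cost $O(N\delta/\omega+N\omega^2)=O(\eta)$. Since $N$ is odd, the double wedges that support the rotated copies of $w$ meet only at the origin. Consequently,
\begin{equation}\label{eq:hsmall}
\begin{aligned}
h(p)&=\tfrac a2|p|^2+O(\eta\omega^3|p|^2),\\
\nabla h(p)&=(a+\mathrm i\delta)p+O(\eta\omega^2|p|).
\end{aligned}
\end{equation}
Moreover, $h=\frac a2|p|^2+\delta xy-\frac52\omega^2y^2$ on a sector of opening of order $\omega$ around the positive real axis.

For an integer $j_0$, let $\mathbf G_j=O(\omega^2)$ be the Hessian of $h$ at $\mathrm e^{\mathrm i(j-j_0)\omega}$. We consider the recursion
\begin{equation}\label{eq:lin2}
p_{j+1}=p_j-\mathbf G_jp_j+b_j(p_j-p_{j-1}).
\end{equation}
If $b_j$ is replaced by one, then $\mathrm e^{\mathrm i(j-j_0)\omega}\Lambda^ju$, with $\Lambda>0$, is a solution exactly when $u\in\R^2$ lies in the kernel of
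\[
\begin{pmatrix}(P-P_0)\cos\omega&\delta-Q\sin\omega\\ \delta+Q\sin\omega&(P-P_0)\cos\omega-5\omega^2\end{pmatrix},
\]
where $P=\Lambda+\Lambda^{-1}$, $Q=\Lambda-\Lambda^{-1}$, and $P_0=2\cosh\varepsilon$. The determinant is
\[
(P-P_0)(P-P_0\cos2\omega-5\omega^2\cos\omega).
\]
This gives four modes, with $\Lambda=\mathrm e^{\pm\varepsilon}$ and $\Lambda=\mathrm e^{\pm\varepsilon'}$, where $\varepsilon'\sim\omega$. The mode $\mathrm e^{-\varepsilon}$ has $u=1$. The growing modes $\Lambda_1=\mathrm e^\varepsilon$ and $\Lambda_2=\mathrm e^{\varepsilon'}$ have kernel vectors $u^{(1)}\to1$ and $u^{(2)}\to2+\mathrm i$ as $\omega\to0$. These two vectors are thus linearly independent over $\R$.

Each mode is matched, with relative error $O(2^{-j})$, by a solution of \eqref{eq:lin2}. Indeed, in the norm $|p_j|+|p_j-p_{j-1}|/\omega$, the undamped step and its inverse have norm $1+O(\omega)$, while the damping has norm $O(2^{-j})$. In the supremum norm relative to the mode, the variation-of-constants equation summed from infinity is then a contraction beyond a fixed index. Its ratio on the indices from $j$ onward is at most
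\[
C\sum_{l\ge j}(1+C\omega)^{2(l-j)}2^{-l}=O(2^{-j}).
\]

\medskip\noindent\textbf{Step 2: A Trajectory from Rest.} We first construct a smooth curve $\X=(s,p)$ on $[0,\infty)$, with $s>0$, and a time $t_*>1$. With $\varphi=-\frac12\langle\X,\X''\rangle$ and $u=p/s$, they will satisfy the following:
\begin{enumerate}
\item[(i)] $\X(t)=(s_0,\cos t)$ on $[0,1]$, for some $s_0>0$;
\item[(ii)] $\X(t)=\mathbf Y(t):=\big(\frac{t-t_0}{\sqrt2},\frac12\mathrm e^{\mathrm i(t-t_*)}\big)$ on $[t_*,\infty)$, for some $t_0<t_*$;
\item[(iii)] $\varphi+\frac12\|\X'\|^2=\frac12$, and $\varphi'<0$ on $(0,t_*)$;
\item[(iv)] $(\operatorname{Re}u)'<0$ on $(0,t_*]$.
\end{enumerate}

Consider a profile $\varphi$ that equals $\frac12\cos^2t$ on $[0,1]$ and $\frac18$ for large $t$. We define $I$ by $I''=2-8\varphi$ and $I'(0)=0$, with the additive constant chosen so that $I=\frac12(t-t_0)^2+\frac14$ for large $t$. We also set $\Omega=(1-2\varphi)I-(I')^2/4$.

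For the profile that equals $\frac12\cos^2t$ up to $\pi/3$ and $\frac18$ afterward, we find $t_0=\pi/3+\sqrt3/2$ and
\[
\begin{array}{ll}
I=\frac38+\cos^2t,\quad\Omega=\frac38\sin^2t,&t\le\pi/3,\\[3pt]
\Omega=\frac18(t-t_0)^2+\frac3{16},&t\ge\pi/3.
\end{array}
\]
The integral of $\sqrt\Omega/I$ diverges. We fix $t_*>t_0+2$ such that its value over $[1,t_*]$ exceeds $\pi$. We then take a smooth, uniformly close profile that is unchanged outside $[1,t_*]$ and has $\varphi'<0$ on $(0,t_*)$. It still satisfies $I=s_0^2+\cos^2t$ on $[0,1]$ with $s_0^2$ close to $3/8$, $\Omega>0$ on $(0,\infty)$, and the bound on the integral.

The variable $u$ is a chart of the hemisphere $s>0$. Conditions (i) and (ii) prescribe real values $u(1)>u(t_*)>0$, at which $(\operatorname{Re}u)'<0$. We join the two prescribed arcs smoothly by a graph over $\operatorname{Re}u$. Its spherical length can be made close to that of the real segment, which is less than $\pi/2$. It can also be increased continuously and without bound by the addition of oscillations. We give it the length $\int_1^{t_*}\sqrt\Omega/I$.

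Let $\boldsymbol\Gamma$ traverse the resulting spherical curve at speed $\sqrt\Omega/I$, and let $\X=\sqrt I\,\boldsymbol\Gamma$. Then, $\|\X'\|^2=1-2\varphi$ and $\langle\X,\X''\rangle=I''/2-\|\X'\|^2=-2\varphi$. The curves in (i) and (ii) have the same radius and speed as $\X$ on their intervals. Hence, (i)--(iv) hold.

We now adapt $\X$ to the discrete dynamics. Let $\hat p_0=1$ and $\hat p_{j+1}=(1-a)\hat p_j+b_j(\hat p_j-\hat p_{j-1})$. For $\omega j\le1$, we have $0<\hat p_j-\hat p_{j+1}\le(j+1)a$. The damping term is thus $O(2^{-j}j\omega^2)$, while the undamped impulse response is $O(1/\omega)$. In this range, variation of constants gives $\hat p_j=Z(\omega j)+O(2^{-j})$, where
\[
Z(t)=A\cos\nu t+B\sin\nu t,\qquad2-2\cos\nu\omega=a,
\]
and $(A,B,\nu)=(1,0,1)+O(\omega)$. We choose $j_0$ with $|j_0\omega-t_*|\le\omega$ and set
\begin{align*}
\mathbf Y_\omega(t)&=\big(\tfrac{t-t_0}{\sqrt2},\tfrac12\mathrm e^{-\eta t+\mathrm i(t-j_0\omega)}\big),\\
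\X_\omega&=\X+\chi\,(0,Z-\cos)+(1-\chi)(\mathbf Y_\omega-\mathbf Y).
\end{align*}
Here, $\chi$ is a fixed smooth function that equals one on $[0,\frac12]$ and zero on $[1,\infty)$.

On compact intervals, $\X_\omega=\X+\eta\X_1+O(\omega)$ with all derivatives, where $\X_1$ is smooth and independent of $\omega$. The function $\varphi_\omega=-\frac12\langle\X_\omega,\X_\omega''\rangle$ therefore satisfies $\varphi_\omega'=\varphi'+\eta\varphi_1+O(\omega)$, where $\varphi_1$ is continuous and equals $-\frac14$ on $[t_*,\infty)$. We use $\varphi_1<0$ near and after $t_*$, and $\varphi'<0$ before, to obtain a constant $c_1>0$ such that
\begin{equation}\label{eq:mono}
\varphi_\omega'\le-c_1\eta\quad\text{on }[\tfrac18,t_*+2].
\end{equation}

We define the reference sequence $\z_j=(s_j,p_j)$ in three parts.
\begin{itemize}
\item For $\omega j\le\frac14$, it is $(s_0,\hat p_j)$.
\item For $\frac14<\omega j<t_*$, it is $\X_\omega(\omega j)$.
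\item For $\omega j\ge t_*$, $p_j$ is the solution of \eqref{eq:lin2} that matches the second component of $\mathbf Y_\omega(\omega j)$. Moreover, $s_{j+1}-s_j=\omega\pi_j/(\sqrt2\pi_\infty)$ and $s_j-(\omega j-t_0)/\sqrt2\to0$.
\end{itemize}
Thus, $\z_j=\X_\omega(\omega j)+O(2^{-j})$. This sequence does not depend on $\theta$, and $p_j\neq0$. By excluding countably many values, we fix $\theta$ so that no $p_j$ lies on a knot line of $h$.

The gradients required by \eqref{eq:run}, and the values that Euler's identity then imposes on a 2-homogeneous function, are
\[
\g_j=b_j(\z_j-\z_{j-1})-(\z_{j+1}-\z_j),\qquad e_j=\tfrac12\langle\z_j,\g_j\rangle.
\]
For small $\omega$, we claim that
\begin{equation}\label{eq:desc}
e_j-e_{j+1}>\|\g_j\|^2,\qquad j\ge1.
\end{equation}
For $\omega j<\frac18$, this follows from $\g_j=(0,ap_j)$, $p_j-p_{j+1}\ge\frac32ap_j$, and $p_{j+1}\ge0.9p_j$. For $\frac18\le\omega j\le t_*+1$, we have $e_j=\omega^2\varphi_\omega(\omega j)+O(\omega^4)$ and $\|\g_j\|^2=O(\omega^4)$. By \eqref{eq:mono}, the decrease is at least $c_1\eta\omega^3-O(\omega^4)$, which suffices. For the remaining indices, $\g_j=(0,\nabla h(p_j))$. The two sides are then asymptotic to $\eta\omega^3|p_j|^2$ and $\omega^4|p_j|^2$ as $\omega\to0$, uniformly in $j$.

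\medskip\noindent\textbf{Step 3: Interpolation.} We construct a 2-homogeneous ridge spline $D$ of cost $O(\eta)$ with the following properties. It vanishes on a conic neighborhood of $(1,0)$, and $D(-1,0)>0$. The function $F_0(s,p)=h(p)+D(s,p)$ is quadratic near each $\z_j$, and $\nabla F_0(\z_j)=\g_j$. Since $s_j>0$, Euler's identity shows that it is enough to match the value $e_j$ and the $p$-component of $\g_j$.

Let $\xi_\pm(u)=\operatorname{Re}u\pm\vartheta\operatorname{Im}u$. By (iv) and the strict decrease of $|u|$ after $t_*$, we can fix $t_1>t_*$ and $\vartheta>0$ with two properties. First, $\xi_\pm(u(t))$ has a negative derivative on $[\frac18,t_1]$. Second, its supremum over $t\ge t_1$ is smaller than $u(t_*)$. Both persist for $\X_\omega$, uniformly for small $\omega$.

We call $\xi_\pm(p_j/s_j)$ the \emph{nodes}, and we call $j$ a \emph{middle index} if $\frac18\le\omega j\le t_*+2\omega$. For each sign, the nodes decrease strictly up to the last middle index, and all later nodes are smaller. The middle nodes are bounded below by a positive constant. Each is at distance at least $c_2\omega$ from every other node, for some $c_2>0$.

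For $s>0$, we look for $D$ in the form
\begin{equation}\label{eq:D}
D(s,p)=s^2\big(\Phi_+(\xi_+(p/s))+\Phi_-(\xi_-(p/s))\big).
\end{equation}
Along $\X_\omega=(s,p)$, with $u=p/s$ and $t\in[\frac18,t_1]$, we set
\begin{gather*}
\mathbf G(t)=2\X_\omega(t)-\X_\omega(t+\omega)-\X_\omega(t-\omega),\\
V=\frac{\langle\X_\omega,\mathbf G\rangle-a|p|^2}{2s^2},\qquad P=\frac{G_p-(a+\mathrm i\delta)p}{s},
\end{gather*}
where $G_p$ is the $p$-component of $\mathbf G$. The functions $V$ and $P$ are $O(\omega^2)$ in $C^3$ and vanish for $t\ge t_*+\omega$. Direct differentiation gives
\[
\Big(\frac{\varphi_\omega}{s^2}\Big)'+\Big\langle\frac{p''}s,u'\Big\rangle=\frac{(\varphi_\omega+\frac12\|\X_\omega'\|^2)'}{s^2},
\]
which is $O(\eta)$ by (iii). Since $\mathbf G=-\omega^2\X_\omega''+O(\omega^4)$ in $C^1$ and the terms in $a$ cancel, we obtain
\begin{equation}\label{eq:compat}
V'-\langle P,u'\rangle=O(\eta\omega^2).
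\end{equation}

We decompose $P=P_+\nabla\xi_++P_-\nabla\xi_-$ and define functions $\Phi_\pm$ that vanish for small arguments by
\[
\Phi_+'(\xi_+(u))=P_+,\qquad\Phi_-(\xi_-(u))=V-\Phi_+(\xi_+(u)).
\]
By \eqref{eq:compat}, $\Phi_-'(\xi_-(u))=P_-+O(\eta\omega^2)$. For $t\in[\frac18,\frac14]$, $u$ is real, $V=0$, and $P=-\mathrm i\delta u$. There, $\Phi_+=-\Phi_-$ is a quadratic polynomial, which we use for all larger arguments too. The functions $\Phi_\pm'''$ are then $O(\omega^2)$ and supported in a fixed compact subset of $(0,\infty)$.

With this choice, the required data are matched exactly before and after the middle indices. At a middle index, $\g_j=\mathbf G(\omega j)+O(2^{-j})$. By \eqref{eq:hsmall}, the error there is $O(\eta\omega^3)$ in value and $O(\eta\omega^2)$ in gradient. We cancel it by adding to $\Phi_\pm$ multiples of $B_0(\cdot/(c_2\omega))$ and $B_1(\cdot/(c_2\omega))$ centered at its nodes. These terms have coefficients $O(\eta\omega^3)$ and cost $O(\eta\omega)$, and they affect no other node. As there are $O(1/\omega)$ middle indices, their total cost is $O(\eta)$.

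Next, we write each smooth part as $\frac12\int\Phi_\pm'''(t)(\cdot-t)_+^2\,\mathrm dt$. We replace it by a Riemann sum whose knots avoid the nodes. This sum has cost $O(\omega^2)$. It creates errors only at the finitely many nodes up to the last middle one. We cancel them with narrow copies of $B_0$ and $B_1$, at a cost that tends to zero with the mesh.

Now, \eqref{eq:D} is a finite combination of terms $(\xi_\pm(p)-t_ls)_+^2$, with $t_l$ positive and bounded. This defines $D$ on $\R^3$, and $D$ vanishes near $(1,0)$. Finally, we add an $O(\eta)$ multiple of $(-s)_+^2$ to ensure that $D(-1,0)>0$.

\medskip\noindent\textbf{Step 4: Control of the Endpoint.} From now on, $\omega$ is fixed. With $\mathbf A_j=\nabla^2F_0(\z_j)$, the solutions of
\begin{equation}\label{eq:lin3}
\w_{j+1}=\w_j-\mathbf A_j\w_j+b_j(\w_j-\w_{j-1}),\qquad j\ge1,
\end{equation}
form a six-dimensional space. For large $j$, \eqref{eq:lin3} splits into \eqref{eq:lin2} and a force-free recursion for $s$. The bounded solutions thus form a three-dimensional space $\mathcal B$, which is generated by an eventually constant $s$ and by the two decaying modes. The solutions with $\w_1=(\mathbf I-\mathbf A_0)\w_0$ form a three-dimensional space $\mathcal R$. It contains the unbounded sequence $(\z_j)$.

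We can arrange that $\mathcal R\cap\mathcal B=\{\mathbf0\}$. To do so, we add to both $\Phi_+$ and $\Phi_-$ a narrow copy of $B_2$, centered at the node of $\z_0$ and multiplied by $\gamma$. This preserves all the data except $\mathbf A_0$, which becomes $\mathbf A_0+\gamma\boldsymbol\Pi$. The matrix $\boldsymbol\Pi$ is positive semidefinite with kernel $\R\z_0$.

For two solutions of \eqref{eq:lin3}, the quantity
\[
\langle\w_j,\tilde\w_{j+1}\rangle-\langle\w_{j+1},\tilde\w_j\rangle
\]
equals $\pi_j$ times its value at $j=0$. On $\mathcal B$, it tends to zero and hence vanishes. Let $\w$ and $\tilde\w$ be nonzero elements of $\mathcal R\cap\mathcal B$ for two different values of $\gamma$. It follows that $\langle\boldsymbol\Pi\w_0,\tilde\w_0\rangle=0$. Moreover, $\boldsymbol\Pi\w_0\ne\mathbf0$, since $\w$ would otherwise be a multiple of $(\z_j)$. As $\boldsymbol\Pi$ has rank two, at most two values of $\gamma$ fail. We pick another one, small enough to preserve the conclusions of Step~3.

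Now, $\mathcal R$ complements $\mathcal B$. It therefore contains solutions $\w^{(1)}$ and $\w^{(2)}$ whose $s$-components are bounded and whose $p$-components are $\mathrm e^{\mathrm i(j-j_0)\omega}\Lambda_l^j(u^{(l)}+o(1))$. For $T\equiv j_0\pmod N$ and $\mathbf c\in\R^2$, we set $R_T=\frac12\mathrm e^{-\varepsilon T}$ and
\[
\z_j^{T,\mathbf c}=\z_j+R_T\sum_{l=1}^2[\mathbf c]_l\,\Lambda_l^{-T}\w_j^{(l)},\qquad0\le j\le T.
\]
The deviation from $\z_j$ is $O(\|\mathbf c\|R_T)$, and hence $O(\|\mathbf c\|\,|p_j|)$, uniformly in $j$ and $T$. There are thus $c_3,c_4>0$ such that, for $\|\mathbf c\|\le c_3$, this sequence stays in the same quadratic pieces as $(\z_j)$, solves \eqref{eq:run} for $F_0$, and satisfies
\begin{equation}\label{eq:margin}
F_0(\z_j^{T,\mathbf c})-F_0(\z_{j+1}^{T,\mathbf c})\ge\|\nabla F_0(\z_j^{T,\mathbf c})\|^2+c_4|p_j|^2
\end{equation}
for $1\le j<T$. For large $j$, this follows from $F_0=h$, homogeneity, and the uniform margin found in the proof of \eqref{eq:desc}. For the finitely many other indices, it follows by continuity. As $T\to\infty$, uniformly in $\mathbf c$,
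\begin{equation}\label{eq:ends}
\begin{aligned}
\z_0^{T,\mathbf c}&=(s_0,1)+o(1),\\
\z_T^{T,\mathbf c}&=\big(s_T+o(1),\,R_T(1+\mathbf U\mathbf c+o(1))\big),
\end{aligned}
\end{equation}
where $\mathbf U$ is the invertible matrix with columns $u^{(1)}$ and $u^{(2)}$.

\medskip\noindent\textbf{Step 5: Infinitely Many Crossings.} Let $\mathcal J(s,p)=(1-s,p)$ and
\[
F(s,p)=h(p)+D(s,p)+D(1-s,p).
\]
Then, $F\circ\mathcal J=F$. Moreover, $F=F_0$ wherever $s<1$ and $|p|/(1-s)$ is small.

The sequence $s_T$ tends to infinity with bounded increments. Starting from a large $T_1$, we can therefore choose increasing integers $T_i\equiv j_0\pmod N$ with $s_{T_{i+1}}=s_{T_i}/R_{T_i}+O(1)$. We look for scales $\sigma_i=(1+a_i)/s_{T_i}$ and vectors $\mathbf c_i$ such that
\begin{equation}\label{eq:match}
\sigma_i\z_{T_i}^{T_i,\mathbf c_i}=\mathcal J\big(\sigma_{i+1}\z_0^{T_{i+1},\mathbf c_{i+1}}\big),\qquad i\ge1.
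\end{equation}
By \eqref{eq:ends}, these equations take the form
\begin{equation}\label{eq:fix}
a_i=o(1),\qquad\mathbf c_i=\mathbf U^{-1}\Big(\frac{1+a_{i+1}}{1+a_i}-1\Big)+o(1).
\end{equation}
Each remainder is a continuous function of $(a_i,\mathbf c_i,a_{i+1},\mathbf c_{i+1})$. It tends to zero as $T_1\to\infty$, uniformly in $i$ and in these variables. For a small $c_5>0$ and then a large $T_1$, the right-hand sides of \eqref{eq:fix} define a continuous self-map of
\[
\prod_{i\ge1}\{|a_i|\le c_5,\ \|\mathbf c_i\|\le c_3\}.
\]
This set is convex and compact in the product topology. The Schauder--Tychonoff theorem gives a fixed point, which solves \eqref{eq:match}.

We claim that, after a restart at $\sigma_1\z_0^{T_1,\mathbf c_1}$, the algorithm visits the points $\mathcal J^{i-1}(\sigma_i\z_j^{T_i,\mathbf c_i})$ and restarts exactly at $j=T_i$. By symmetry, we may drop $\mathcal J^{i-1}$. We write $T=T_i$.

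For $j<T$, the point has $|p|=O(\sigma_i\mathrm e^{-\varepsilon j})$. By \eqref{eq:match}, the endpoint has $s<1$, so that the point also has $1-s\ge\sigma_i(s_T-s_j-o(1))$. The difference $s_T-s_j$ tends to infinity for $j\le T/2$ and is bounded below by a positive constant for $T/2<j<T$. Hence, $|p|/(1-s)=o(1)$ uniformly, and $F=F_0$ near the point. By \eqref{eq:margin}, all candidates up to the point of index $T-1$ are accepted.

At the endpoint, \eqref{eq:match} and $F_0(\z_0)=h(1)=a/2$ show that $F$ and $F_0$ both equal $\sigma_{i+1}^2(a/2+o(1))$. Their difference is $o(\sigma_i^2|p_{T-1}|^2)$, which the margin in \eqref{eq:margin} absorbs. The endpoint is thus accepted too.

Since $\sigma_{i+1}=o(\sigma_i)$, the image under $\mathcal J$ of the next candidate is $\sigma_i((-\omega/\sqrt2,0)+o(1))$. Its value is
\[
\sigma_i^2\big(\tfrac12\omega^2D(-1,0)+o(1)\big),
\]
which exceeds the current value $O(\sigma_{i+1}^2)$. This candidate is rejected, and the fallback step begins crossing $i+1$. This proves the claim.

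Each crossing starts near one end of $[0,1]\times\{0\}$, stays within $O(\sigma_i)$ of this segment, and reaches the other end in steps of size $O(\sigma_i)$. Since $\sigma_i\to0$, the sequence is bounded and its cluster set is this segment.

\medskip\noindent\textbf{Step 6: The First Restart.} We add a fourth variable $r$, with the potential
\[
S(r)=\tfrac\gamma2(-r)_+^2+\tfrac\gamma2(r-r_*)_+^2.
\]
The new constant $\gamma\in(0,\min(1,L))$ is arbitrarily small and is chosen before $\omega$.

We run the inertial steps of Algorithm~\ref{alg}, without the test, on the first term of $S$ from $r_{-1}=r_0<0$. The increments are bounded below because $\pi_\infty>0$. There is thus a first index $k_0$ with $r_{k_0}\ge0$, and it depends only on $\gamma$. We set $r_*=r_{k_0}$. For $k<k_0$, we have $r_{k+1}\ge(1-\gamma)r_k$, so that
\[
S(r_k)-S(r_{k+1})\ge(1-\tfrac\gamma2)S'(r_k)^2>cS'(r_k)^2.
\]
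At time $k_0$, the candidate strictly increases $S$. All these margins are proportional to $r_0^2$.

The first $k_0$ inertial steps on $F$ define a map that differs from the identity by an $O(\eta)$-Lipschitz map, with a constant that depends only on $k_0$. For small $\omega$, this map is onto. We initialize at a preimage of $\sigma_1\z_0^{T_1,\mathbf c_1}$ and then take $|r_0|$ so large that $S$ decides the tests at times $0,\dots,k_0$. The algorithm for $\mathcal F=F+S$ restarts for the first time at $k_0$. Afterward, $r=r_*$ forever and Step~5 applies. The ridge spline $\mathcal F$ on $\R^4$ has cost $\epsilon\le\gamma+O(\eta)$, which is as small as we wish.

\medskip\noindent\textbf{Step 7: Realization as an MFoE.} We identify $\R^4$ isometrically with the zero-mean subspace of $\R^5$. We write $\mathcal F(\z)=\sum_lc_l(\langle\w_l,\z\rangle-t_l)_+^2$ with zero-mean unit vectors $\w_l$, and regard it as a function on $\R^5$. Let $\mathcal K$ be an open ball that contains all iterates and candidates. The construction below works with periodic as well as zero-padded convolutions.

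The convolution matrix with middle row $\w_l^T$ has norm at most $\sqrt5$. None of its other rows is a nonzero multiple of $\w_l^T$. Indeed, zero-padded shifts are nilpotent, and the real eigenvectors of a nontrivial cyclic shift of order five are constant. We can thus choose $\bar\x$ near $(1,2,3,4,5)$ such that, for every $l$, $\langle\w_l,\bar\x\rangle\ne0$ and no other row has a response whose modulus is $\frac12$, $1$, or $2$ times $|\langle\w_l,\bar\x\rangle|$. We work modulo quadratic polynomials. By $t_+^2=t^2-(-t)_+^2$, we may then assume that $\langle\w_l,\bar\x\rangle>0$. Let $\x^\circ=A\bar\x$, with $A$ large.

For $d=1$, $\Q=1$, and $\tau=2$, the potential $\psi$ is an even quadratic spline. Its second derivative jumps by $-1$ at $\mu$ and by $\frac12$ at $2\mu$. For each $l$, we use this potential with the filter $\kappa_l\w_l$.
\begin{itemize}
\item If $c_l<0$, we set $\kappa_l=\sqrt{-2c_l}$ and $\mu_l=\kappa_l(\langle\w_l,\x^\circ\rangle+t_l)$.
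\item If $c_l>0$, we set $\kappa_l=\sqrt{4c_l}$ and $2\mu_l=\kappa_l(\langle\w_l,\x^\circ\rangle+t_l)$.
\end{itemize}
For large $A$, the only knots that meet $\x^\circ+\mathcal K$ are the intended ones. At $\x^\circ+\z$, with $\z\in\mathcal K$, these experts thus sum to $\mathcal F(\z)$ plus a quadratic polynomial. Its Hessian is $O(\epsilon)$ and, in the periodic case, annihilates the constant images.

We add one more expert, with the filter $\kappa_0(1,-1)$, $\Q=1$, $\tau=8$, and $\mu=\frac34\kappa_0A$. On $\x^\circ+\mathcal K$, all its responses have modulus in $(\mu,8\mu)$, where $\psi''=-\frac18$. The difference matrix is invertible in the zero-padded case. In the periodic case, its kernel consists of the constant images. We take $\kappa_0^2=C\epsilon$ with a large absolute constant $C$. Then, $\|\W\|^2=O(\epsilon)$ and
\[
R(\x^\circ+\z)=\mathcal F(\z)-\tfrac12\z^T\mathbf A\z+\langle\mathbf b,\z\rangle+\text{const}
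\]
on $\mathcal K$. The matrix $\mathbf A$ is positive semidefinite, has norm $O(\epsilon)$, and has only constant images in its kernel.

Let $\mathbf P$ be the orthogonal projector onto the constant images and let $\HH=(\mathbf A+\zeta\mathbf P)^{1/2}$, which is invertible for $\zeta>0$. For small $\epsilon$, continuity provides $\zeta>0$ such that $\|\HH\|^2+\|\W\|^2=L$. With $\y=\HH\x^\circ+\HH^{-1}\mathbf b$ and $\lambda=1$, we get
\[
f(\x^\circ+\z)=\mathcal F(\z)+\tfrac\zeta2\|\mathbf P\z\|^2+\text{const},\qquad\z\in\mathcal K.
\]
After the normalization \eqref{eq:scale}, $f$ is an MFoE objective with $\|\HH\|^2+\lambda=L$. From the translated initial point, Algorithm~\ref{alg} keeps $\mathbf P\z=\mathbf0$ and reproduces the sequence of Step~6. $\square$

\end{document}
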